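# A short convergence proof for a superquadratic method for solving generalized equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the local convergence theorem of Geoffroy–Piétrus and Argyros for the second-order Taylor method applied to $0\in F(x)+G(x)$ in Banach spaces. Suppose that $\nabla^2F$ is $\alpha$-Hölder near a solution, that $G$ has closed graph, and that the quadratic model of $F+G$ at the solution has an Aubin continuous inverse. Then from every nearby point the method generates at least one sequence converging with order $2+\alpha$. The proof uses one Taylor estimate and a nest of balls, and quotes no fixed point theorem, perturbation theorem or variational principle.

*Keywords and phrases.* Generalized equations, superquadratic convergence, Aubin continuity, Hölder continuity, nested balls.

*2020 Mathematics Subject Classification.* Primary: 65J15, 65K10. Secondary: 47H04, 49J53.

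RESUMEN. Damos una demostración breve y autocontenida del teorema de convergencia local de Geoffroy–Piétrus y Argyros para ecuaciones generalizadas, bajo hipótesis de continuidad de Hölder, continuidad de Aubin y gráfico cerrado. La demostración usa una estimación de Taylor y una sucesión de bolas encajadas.

## 1. Introduction

This note deals with the iterative approximation of a solution $x^*$ of the generalized equation

$$0\in F(x)+G(x). \tag{1.1}$$

Here $X$ and $Y$ are Banach spaces, $F\colon X\to Y$ is twice Fréchet differentiable near $x^*$, and $G$ assigns a subset of $Y$ to each point of $X$. Write

$$P_u(x)=F(u)+\nabla F(u)(x-u)+\tfrac12\nabla^2F(u)(x-u)^2$$

for the second Taylor polynomial of $F$ at $u$. The method under study is

$$0\in P_{x_n}(x_{n+1})+G(x_{n+1})\qquad(n\ge0). \tag{1.2}$$

Following Dontchev's analysis of Newton's method [4], method (1.2) was studied by Geoffroy, Hilout and Piétrus [7] for Lipschitz $\nabla^2F$, and by Geoffroy and Piétrus [8] for Hölder $\nabla^2F$. Argyros [1, Theorem 3.1] refined the analysis of [8]. He obtains each iterate from a fixed point lemma for set-valued contractions (see [5]), whose hypotheses he checks through three separate estimates. Later analyses of related methods, such as [3, Section 5] and [14, Theorem 3.1], invoke the stability of metric regularity under perturbations [6, Chapter 5]. On both routes, the construction of the next iterate is left to a quoted theorem.

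We prove Theorem 3.1 of [1] directly, including that construction. We keep its Hölder, Aubin and closed graph hypotheses, and drop the others. The proof follows a single inequality between the radius of a ball and the residual at its center. Taylor's formula gives this inequality for the ball in which $x_{n+1}$ is required to lie. Aubin continuity passes it to a smaller ball inside. The balls shrink to $x_{n+1}$, so existence and the error bound are obtained together.

The ingredients are classical, and our contribution is the shorter proof assembled from them. The maps $Q$ and $Z_u$ below are those of [1], which follows [8]. The passage from one center to the next is the Lyusternik–Graves correction [9], which also underlies the fixed point theorems of [13] and [5]. Klatte and Kummer [11] use successive approximations to analyze generalized Newton methods. Indexing approximate solutions by a shrinking radius is in the spirit of Pták's nondiscrete induction (see [10]), and nests of balls are a familiar way to reach fixed points (see [12]).

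Section 2 fixes the definitions and hypotheses. Section 3 contains the proof, a comparison with the earlier arguments, and two examples.

## 2. Preliminaries

The closed ball with center $z$ and radius $r$ is denoted by $U(z,r)$, and $\operatorname{dist}(z,\emptyset)=\infty$. For a set-valued map $Q$ we put $Q^{-1}(y)=\{x: y\in Q(x)\}$. We recall the notion of Aubin continuity [2].

**Definition 2.1.** *A map $\Gamma$ from $Y$ to the subsets of $X$ is $M$-pseudo-Lipschitz around $(\bar y,\bar x)$, where $\bar x\in\Gamma(\bar y)$, if there are $a,b>0$ such that*

$$\operatorname{dist}(z,\Gamma(y'))\le M\|y'-y\|\quad\text{for all } y,y'\in U(\bar y,b),\ z\in\Gamma(y)\cap U(\bar x,a). \tag{2.1}$$

Completeness of $X$ will be used in Cantor's form.

**Lemma 2.2.** *If $U(z_0,r_0)\supset U(z_1,r_1)\supset\cdots$ are balls in $X$ and $r_k\to0$, then $\{z_k\}$ converges to a point of $U(z_0,r_0)$.*

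*Proof.* Since $\|z_j-z_k\|\le r_k$ for $j\ge k$, the centers form a Cauchy sequence in the closed set $U(z_0,r_0)$. ∎

Given a solution $x^*$ of (1.1), our hypotheses are:

**(H1)** $F$ is twice Fréchet differentiable on an open ball $V$ centered at $x^*$, and for some $\alpha>0$ and $K\ge0$,

$$\|\nabla^2F(x)-\nabla^2F(x')\|\le K\|x-x'\|^\alpha\quad\text{for all }x,x'\in V.$$

**(H2)** $G$ has closed graph, and the inverse of

$$Q=P_{x^*}+G$$

is $M$-pseudo-Lipschitz around $(0,x^*)$.

From now on, (2.1) and its constants $a,b$ refer to $\Gamma=Q^{-1}$ and $(\bar y,\bar x)=(0,x^*)$.

**Remark 2.3.** Hypothesis (H1) is contained in the standing assumptions, (A1) and (A3) of [1], and (H2) is (A5) there. In addition, [1] uses bounds $L$ and $L_0$ for $\|\nabla^2F\|$ on $V$ and at $x^*$, a center-Hölder constant $K_0$, and the restriction

$$K\ge\tfrac52(\alpha+1)(\alpha+2)(L_0+L). \tag{2.2}$$

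None of these enters our proof.

## 3. Local convergence of method (1.2)

The main result is the following.

**Theorem 3.1.** *Suppose that* (H1) *and* (H2) *hold at a solution $x^*$ of (1.1), and let*

$$c>\frac{MK}{(\alpha+1)(\alpha+2)}. \tag{3.1}$$

*Then there is $\delta>0$ such that every $x_0\in U(x^*,\delta)$ is the first term of a sequence $\{x_n\}\subset U(x^*,\delta)$ which satisfies (1.2), converges to $x^*$, and obeys*

$$\|x_{n+1}-x^*\|\le c\|x_n-x^*\|^{2+\alpha}\qquad(n\ge0). \tag{3.2}$$

The denominator in [1, (3.1)] is printed as $(\alpha+1)(\alpha+1)$, while the proof there works with $(\alpha+1)(\alpha+2)$. Condition (3.1) covers both readings.

We first fix notation and choose $\delta$. For $u\in V$ put

$$Z_u=P_{x^*}-P_u,\qquad \kappa=\frac{K}{(\alpha+1)(\alpha+2)}=K\int_0^1(1-t)t^\alpha\,dt.$$

With $h=x^*-u$, Taylor's formula and (H1) give

$$\|Z_u(x^*)\|=\Big\|\int_0^1(1-t)\big[\nabla^2F(u+th)-\nabla^2F(u)\big]h^2\,dt\Big\|\le\kappa\|u-x^*\|^{2+\alpha}. \tag{3.3}$$

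By (3.1) we can fix $\theta\in(0,1)$ with

$$M\kappa<(1-\theta)c. \tag{3.4}$$

Both $Z_u(x)$ and its derivative $\nabla Z_u(x)$ with respect to $x$ are continuous in $(u,x)$, and both vanish when $u=x^*$. Hence there is $\delta\in(0,a]$ such that $B=U(x^*,\delta)$ lies in $V$ and

$$c\delta^{1+\alpha}<1,\qquad \|Z_u(x)\|\le b,\qquad M\|\nabla Z_u(x)\|\le\theta\qquad\text{for all }u,x\in B. \tag{3.5}$$

One step of the method is supplied by the next proposition.

**Proposition 3.2.** *In the setting of Theorem 3.1, with $B$ as above, for every $u\in B$ there is $x\in X$ such that*

$$0\in P_u(x)+G(x)\qquad\text{and}\qquad\|x-x^*\|\le c\|u-x^*\|^{2+\alpha}.$$

*Proof.* If $u=x^*$, take $x=x^*$. Otherwise, call a ball $U(z,r)\subset B$ *good* if

$$M\|Z_u(z)-y\|<(1-\theta)r\quad\text{for some }y\in Q(z)\cap U(0,b). \tag{3.6}$$

The ball with center $z_0=x^*$ and radius $r_0=c\|u-x^*\|^{2+\alpha}<\delta$ is good: take $y=0$ and use (3.3) and (3.4).

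Let $U(z,r)$ be good, and put $y'=Z_u(z)$, which lies in $U(0,b)$ by (3.5). By (2.1) and (3.6) there is $z'$ with

$$y'\in Q(z')\qquad\text{and}\qquad\|z'-z\|<(1-\theta)r.$$

Thus $U(z',\theta r)\subset U(z,r)$. This smaller ball is good as well, since (3.5) and the mean value inequality give

$$M\|Z_u(z')-y'\|=M\|Z_u(z')-Z_u(z)\|\le\theta\|z'-z\|<(1-\theta)\theta r.$$

Repeating this step, we get nested balls $U(z_k,\theta^kr_0)$ with $Z_u(z_k)\in Q(z_{k+1})$, that is,

$$Z_u(z_k)-P_{x^*}(z_{k+1})\in G(z_{k+1}).$$

By Lemma 2.2 the centers converge to some $x\in U(x^*,r_0)$. The left side tends to $-P_u(x)$ and the graph of $G$ is closed, so $-P_u(x)\in G(x)$. ∎

*Proof of Theorem 3.1.* Given $x_n\in B$, let $x_{n+1}$ be the point provided by Proposition 3.2 for $u=x_n$. Then (1.2) and (3.2) hold, and $\|x_{n+1}-x^*\|\le c\delta^{1+\alpha}\|x_n-x^*\|$. As $c\delta^{1+\alpha}<1$, the sequence stays in $B$ and converges to $x^*$. ∎

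This finishes the proof of the main result. The same choices also yield Corollary 3.3 of [1]. We state its hypothesis of a simple solution in the form in which the proof in [1] uses it.

**Corollary 3.3.** *In the setting of Theorem 3.1, suppose that $x^*$ is an isolated point of $Q^{-1}(0)$. Then, for $\delta$ small enough, every sequence in $U(x^*,\delta)$ that satisfies (1.2) also satisfies (3.2).*

*Proof.* Decrease $\delta$ until $Q^{-1}(0)\cap U(x^*,2\delta)=\{x^*\}$. Put $u=x_n$ and $x=x_{n+1}$, so that (1.2) reads $Z_u(x)\in Q(x)$. By (2.1), (3.3) and (3.5),

$$\|x-x^*\|=\operatorname{dist}(x,Q^{-1}(0))\le M\|Z_u(x)\|\le M\kappa\|u-x^*\|^{2+\alpha}+\theta\|x-x^*\|.$$

Now (3.2) follows from (3.4). ∎

**Remark 3.4.** The savings over the earlier arguments have two sources.

(a) The factor $\theta$ is chosen before $\delta$. In [1] the contraction factor is prescribed as $M\kappa\delta$. The Lipschitz constant of $Z_u$ must then be computed and matched with it, which is the purpose of (2.2). With $\theta$ fixed first, continuity replaces both long estimates [1, (3.18) and (3.19)] and the four-term radius [1, (3.10)]. Only the Taylor estimate (3.3) remains.

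(b) Nesting does the bookkeeping. The inclusion $U(z',\theta r)\subset U(z,r)$ keeps the construction where (2.1) applies, makes the centers converge, and gives the error bound. We therefore need no auxiliary set-valued map $Q^{-1}\circ Z_u$, no estimates of excesses and no summation of step lengths. Nor do we need metric regularity of the maps $P_u+G$ with constants and neighborhoods uniform in $u$, which the perturbation route establishes first and then uses at a single point.

**Remark 3.5.** Theorem 3.1 specifies no radius, here or in [1], but one can be read off from (3.5). Let $K_0\le K$ satisfy $\|\nabla^2F(u)-\nabla^2F(x^*)\|\le K_0\|u-x^*\|^\alpha$ on $V$, and put $N=K_0+K/(\alpha+1)$. The identity

$$\nabla Z_u(x)=\big[\nabla F(x^*)-\nabla F(u)-\nabla^2F(u)(x^*-u)\big]+\big[\nabla^2F(x^*)-\nabla^2F(u)\big](x-x^*)$$

gives $\|\nabla Z_u(x)\|\le N\delta^{1+\alpha}$ for $u,x\in U(x^*,\delta)\subset V$. By (3.3) we then have $\|Z_u(x)\|\le(\kappa+N)\delta^{2+\alpha}$. So the theorem holds for every $\delta\in(0,a]$ with $U(x^*,\delta)\subset V$ and

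$$c\delta^{1+\alpha}<1,\qquad(\kappa+N)\delta^{2+\alpha}\le b,\qquad MN\delta^{1+\alpha}<1-\frac{M\kappa}{c}.$$

Indeed, it suffices to take $\theta$ strictly between the two sides of the last inequality. We do not claim that this radius always exceeds the one in [1, (3.10)].

We end with two examples. The first shows that (3.1) cannot be relaxed when $\alpha=1$, even to allow equality. The second shows that the closed graph hypothesis, used only in the passage to the limit, cannot be omitted.

**Example 3.6.** Take $X=Y=\mathbf R$, $F(x)=x+x^3$, $G(x)=\{0\}$ and $x^*=0$. Then $Q(x)=\{x\}$, and (H1), (H2) hold with $\alpha=1$, $K=6$, $M=1$. Condition (3.1) reads $c>1$. We have

$$P_u(x)=u^3+x\big(1-3u(u-x)\big).$$

If $0<u<\frac12$ and $|x|\le u^3$, then $0<3u(u-x)<1$, and so $P_u(x)>0$. Hence no step from $x_0=u$ satisfies (3.2) with $c=1$.

**Example 3.7.** Keep $F$ and $x^*$ as in Example 3.6, and let

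$$G(x)=\mathbf R\setminus\{-P_{1/j}(x): j=1,2,\dots\}.$$

Since $P_{1/j}(0)\ne0$, the point $x^*=0$ solves (1.1). A point $x$ lies outside $Q^{-1}(y)$ only if $3ux^2-3u^2x+u^3+y=0$ for some $u=1/j$. So each set $Q^{-1}(y)$ has countable complement and is dense, and (2.1) holds with any $M$. Nevertheless, (1.2) has no solution $x_1$ when $x_0=1/j$.
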